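# Viewing All Error Functions as Code Lengths

Claude

*Autonomous unpublished manuscript*

**Abstract**

'Entropification' (Grünwald, 1999) converts models into codes so that the model with the shortest expected code length is *optimal* (it has the smallest expected error) and *reliable* (its code gives the right value for that error). The theorem requires a 'simple' error function, and it compares the resulting code only with the other members of its own family. We remove both restrictions by learning the carrier measure of the code along with its scaling factor. Our method applies to every error function that is continuous on a compact decision space, provided that the best model is imperfect and beats the best constant. The expected code length is then minimized by an optimal and reliable model, and the minimum is given by Shannon's rate-distortion function. Under moment and non-degeneracy conditions, *no* code in which better fit means shorter length beats ours on $n$ outcomes by more than a number of nats that is bounded in probability. The original code can be longer by an amount linear in $n$. Finally, on finite spaces we determine exactly which error functions allow a second, conditional form of reliability: apart from trivial cases, they are those that are simple relative to some carrier.

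## 1 INTRODUCTION

The Minimum Description Length (MDL) Principle compares models by code length, whereas predictions are usually judged by an error function. Grünwald [6] connected the two by making code length an affine function of error, with a slope $\beta$ learned from the data. His main theorem says that minimizing expected code length then yields an optimal and reliable model, however wrong the model class may be.

That theorem assumes a *simple* error function, one whose normalizing constant is the same for all models. This excludes classification with asymmetric costs or an option to abstain, the hinge loss and the Brier score. A generalization to asymmetric costs is announced, without a construction, in [6, Section 8.2]. The theorem also leaves open whether some entirely different code might be much shorter.

We show the following.

1. Simplicity can be dropped if the carrier measure is learned too (Theorems 1 and 3). Compact support and smooth parameterization are not needed either.
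2. The resulting code is essentially the shortest among all codes that respect the error function, including non-linear and non-product codes and codes designed with knowledge of the true distribution (Theorem 2). This improves on [6] even for the squared error.
3. As in [6], reliability refers to a joint distribution supplied by the model. If one insists on the true distribution of the inputs instead, then on finite spaces simplicity is necessary, up to the choice of carrier, whatever codes are used (Theorem 4).

Grünwald returned to non-simple error functions in an account of unfinished work with Rissanen [7], which we cite from memory. The idea of treating them with defective distributions should be credited to that work. Exponentiated errors with a scale-dependent carrier appear as dispersion models in [9]. McAlinn and Takanashi [12] recently characterized the losses whose exponential is a likelihood, and Yadav et al. [16] relate general distortion measures to log-likelihood losses. These three treatments involve exact normalization, which many error functions do not admit.

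The duality behind Theorem 1 is classical rate-distortion theory, due in this generality to Csiszár [3]; see also [2]. No and Weissman [13] used it to reduce lossy compression to the logarithmic loss. What we add to it is its use for entropification. To our knowledge, the two converse results, Theorems 2 and 4, are new.

Sections 2 and 3 give notation and describe the problem. Sections 4–6 contain the construction, the properties we want of it, and our assumptions. The theorems are stated in Section 7 and their limits are discussed in Section 8. Proofs are in the appendix.

## 2 PRELIMINARIES

The data $(X_i,Y_i)$ are i.i.d. according to a distribution $P^*$ on $\Omega=\Omega_x\times\Omega_y$. Here $\Omega_x$ is a measurable space and $\Omega_y$ is a standard Borel space. We write $q$ for the distribution of $Y$. Expectations without a subscript are under $P^*$.

An *error function* is a map $\ell:\Omega_y\times\Delta\to[0,\infty]$, where $\Delta$ is the decision space; it is called ER in [6]. On sequences, $\ell(y^n,a^n)=\sum_i\ell(y_i,a_i)$. A *model* is a measurable map $H:\Omega_x\to\Delta$, and $H(x^n)$ is the sequence of its decisions. For a model class $\mathcal M$, put
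$$r(H)=E\,\ell(Y,H(X)),\qquad \tilde r=\inf_{H\in\mathcal M}r(H).$$
The errors of a clairvoyant predictor and of the best constant are
$$D_0=E\inf_a\ell(Y,a),\qquad D_1=\inf_aE\,\ell(Y,a).$$
The *rate-distortion function* $R(t)$ is the infimum of the mutual information $I(A;Y)$ over all joint distributions on $\Delta\times\Omega_y$ with $Y\sim q$ and expected error at most $t$. Code lengths are in nats and need not be integers.

## 3 THE PROBLEM

**Simple error functions.** Given a measure $\lambda$ on $\Omega_y$, called the *carrier*, let
$$Z_a(\beta)=\int e^{-\beta\ell(y,a)}\lambda(dy).$$
We call $\ell$ *simple relative to* $\lambda$ if, for each $\beta>0$, this is finite and does not depend on $a$. In its conditional form, the code of [6] has lengths $\beta\ell(y,a)+\ln Z_a(\beta)$, with $\lambda$ the counting or Lebesgue measure.

Without simplicity this code can select the wrong model. Take the 0/1-error, with an extra decision 'abstain' that always costs $0.1$. Let $H_1$ abstain on 99% of the inputs and be right on the others. Let $H_2$ never abstain and be wrong with probability $0.3$. Then $r(H_1)=0.099<r(H_2)$. But $H_1$ needs at least $0.99\ln2>0.68$ nats per outcome for every $\beta$, while $H_2$ needs fewer than $0.62$ for its best $\beta$.

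**Two properties of a code.** In [6, Section 3], the Shannon-Fano code is justified on two grounds: better fit gives shorter length, and the code of the true model is the shortest of *all* codes. For error functions we formalize the first property as follows. To treat discrete and continuous outcomes together, we take densities relative to $q$. This subtracts the same quantity from the lengths of all codes.

**Definition 1.** *A* monotone code *for $n$ outcomes is a measurable function $p'(y^n|a^n)\ge0$ such that $\int p'(y^n|a^n)\,q^n(dy^n)\le1$ for every $a^n\in\Delta^n$, and*
$$\ell(y^n,b^n)<\ell(y^n,a^n)\ \Longrightarrow\ p'(y^n|b^n)\ge p'(y^n|a^n).$$
*Its lengths are $-\ln p'(y^n|a^n)$.*

The natural counterpart of the second property is that the code of the best model should be the shortest of all monotone codes. We want a construction with both properties.

## 4 ENTROPIFICATION WITH A LEARNED CARRIER

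**Definition 2.** *A pair $(\beta,W)$, with $0<\beta<\infty$ and $W$ a $\sigma$-finite measure on $\Omega_y$, is* admissible *if*
$$P(dy|a,\beta,W):=e^{-\beta\ell(y,a)}\,W(dy)\tag{1}$$
*has total mass at most 1 for every $a\in\Delta$. The* entropification $\langle\mathcal M\rangle$ *consists of all triples $(H,\beta,W)$ with $H\in\mathcal M$ and $(\beta,W)$ admissible. Such a triple encodes $y$ given $x$ using $P(\cdot|H(x),\beta,W)$.*

Admissibility is the Kraft inequality. It depends only on the error function, and not on $P^*$ or $\mathcal M$.

Let $w$ be the density with respect to $q$ of the absolutely continuous part of $W$. The code lengths and the expected code length per outcome are
$$L(y^n|a^n,\beta,W)=\beta\ell(y^n,a^n)-\sum_i\ln w(y_i),$$
$$L(H,\beta,W)=\beta r(H)-E\ln w(Y).\tag{2}$$
These codes are monotone. For finite $\Omega_y$, (2) is the ordinary expected code length minus the entropy of $Y$.

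**Example 1 [Squared error].** Let $\Omega_y=\mathbf R$, $\Delta=[-\infty,\infty]$ and $\ell(y,a)=(y-a)^2$. Taking $W$ to be $\sqrt{\beta/\pi}$ times Lebesgue measure gives the Gaussian code of [6]. It is now one admissible choice among many.

**Example 2 [Asymmetric classification].** Let $\Omega_y=\Delta=\{0,1\}$. Correct decisions cost nothing, $\ell(0,1)=c_0>0$ and $\ell(1,0)=c_1>0$. Write $s_i=e^{-\beta c_i}$. Both Kraft inequalities are equalities when
$$W(0)=\frac{1-s_1}{1-s_0s_1},\qquad W(1)=\frac{1-s_0}{1-s_0s_1}.\tag{3}$$

**Example 3 [Logarithmic error].** Let $\Omega_y$ be finite, let $\Delta$ be the set of distributions on it, and let $\ell(y,a)=-\ln a(y)$. The choice $\beta=1$, with $W$ the counting measure, gives the Shannon-Fano code.

## 5 ON OPTIMALITY AND RELIABILITY

A model $H\in\mathcal M$ is *optimal* if $r(H)=\tilde r$. In [6], an entropified model is reliable if its expected error under its own joint distribution on $\Omega$ equals its true expected error. The $X$-marginal of that joint distribution comes from the construction and is not meant to be true. It matters only through the distribution it induces on decisions, so we specify that distribution directly.

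**Definition 3.** *A* completion *of $(H,\beta,W)$ is a distribution $\nu$ on $\Delta$ for which*
$$Q(da,dy)=\nu(da)\,P(dy|a,\beta,W)$$
*has total mass 1. It is* matching *if the $Y$-marginal of $Q$ is $q$. It is* reliable *if $E_Q\,\ell(Y,A)=r(H)$.*

One can also average over the true inputs.

**Definition 4.** *A model $H$ with a conditional code $P(dy|a)$ is* conditionally reliable *if $E\,m(H(X))=r(H)$, where $m(a)$ is the mean of $\ell(\cdot,a)$ under $P(\cdot|a)$ normalized to have mass 1.*

For the code of Section 3 with a simple error function, $m(a)=-(\ln Z_a)'(\beta)$ does not depend on $a$. Both definitions then reduce to reliability in the sense of [6].

## 6 REGULARITY CONDITIONS

**C1** $\Delta$ is a compact metric space. The function $\ell$ is measurable in $y$, and continuous in $a$ as a map into $[0,\infty]$.

This covers every error function with finitely many decisions. With $\Delta=[-\infty,\infty]$ it covers the squared, absolute, quantile, hinge and logistic errors. It also covers the logarithmic and Brier scores on a finite outcome space.

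**C2** $D_1<\infty$.

**C3** $\mathcal M$ contains an optimal model, and $D_0<\tilde r<D_1$.

The inequalities in C3 play the role of the requirement $0<\tilde\beta<\infty$ on the optimal scaling factor in [6]. We return to them in Section 8.

The last condition is used only in Theorem 3. Let $r_n(H)$ be the average error of $H$ on the first $n$ observations.

**C4** $r$ is finite on $\mathcal M$. With probability 1, each $r_n$ attains its minimum on $\mathcal M$, and $\epsilon_n:=\sup_{H\in\mathcal M}|r_n(H)-r(H)|\to0$.

This is the uniform convergence that [6] derives from compactness and smoothness.

## 7 THEOREMS ON ENTROPIFICATION

By a *minimizer* we mean a triple that minimizes (2) over $\langle\mathcal M\rangle$. A minimizer is *regular* if it has a reliable matching completion under which $\ell(Y,A)$ is not almost surely a function of $Y$.

**Theorem 1 (Optimality and reliability).** *Assume C1–C3.*

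1. *A minimizer exists, and the minimum of (2) is $-R(\tilde r)<0$.*
2. *A model occurs in some minimizer if and only if it is optimal.*
3. *A triple $(H,\beta,W)\in\langle\mathcal M\rangle$ is a minimizer if and only if $H$ is optimal and the triple has a reliable matching completion.*
4. *There is a countable set, depending only on $q$ and $\ell$, such that for a minimizer with $\beta$ outside this set, every matching completion is reliable.*
5. *If, for each $a$, $\ell(Y,a)$ is either almost surely finite or almost surely infinite, then every minimizer is regular. If some minimizer is regular, then all minimizers have the same $\beta$ and, $q$-almost everywhere, the same $w$.*

Thus the best model shortens the description of $Y$ by exactly $R(\tilde r)$ nats per outcome. Item 4 shows that, in general, the completion need not be tuned to the error: reproducing the distribution of $Y$ already makes it reliable.

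**The shortest code.** We now compare a minimizer with codes outside $\langle\mathcal M\rangle$.

**Theorem 2 (No monotone code is shorter).** *Assume C1–C3, and let $(\tilde H,\beta,W)$ be a regular minimizer. Suppose that $E\,\ell(Y,\tilde H(X))^3<\infty$, and that $E\,\ell(Y,a_0)^3<\infty$ for some $a_0\in\Delta$. For a monotone code $p'$, let*
$$\Gamma_n=L(Y^n|\tilde H(X^n),\beta,W)+\ln p'(Y^n|\tilde H(X^n))$$
*be the number of nats that $p'$ saves. For every $\epsilon>0$ there are $k$ and $n_0$ such that, for all $n\ge n_0$ and all monotone codes $p'$ for $n$ outcomes:*

1. *if $\ell(Y,\tilde H(X))$ is not almost surely a function of $Y$, then $P^*(\Gamma_n>k)\le\epsilon$;*
2. *in any case, $P^*(\Gamma_n>k+\frac12\ln n)\le\epsilon$.*

The competitor may be designed for the particular $n$, $P^*$ and $\tilde H$. It gains nothing by using a fixed suboptimal model, since such a model has larger total error than $\tilde H$ with probability tending to 1.

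For the Shannon-Fano code of the *true* distribution, savings are bounded in probability by Barron's no-hypercompression inequality [1]. Theorem 2 gives the same kind of guarantee against monotone competitors, although our code may be far from the true conditional distribution.

**Convergence theorem.** No single measure need dominate all carriers, so we use maximum likelihood in the sense of Kiefer and Wolfowitz [10]: we maximize $\prod_iP(\{y_i\}|H(x_i),\beta,W)$ over $\langle\mathcal M\rangle$. For discrete $\Omega_y$ this is ordinary maximum likelihood.

**Theorem 3 (Convergence).** *Assume C1–C4. With probability 1, the following holds for all large $n$. A maximum likelihood triple $(\hat H_n,\hat\beta_n,\hat W_n)$ exists, and the models occurring in such triples are exactly those that minimize $r_n$. Each such triple has a completion whose joint distribution $\hat Q_n$ has the empirical $Y$-marginal and expected error $r_n(\hat H_n)$. Consequently*
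$$r(\hat H_n)-\tilde r\le2\epsilon_n\to0\qquad\textbf{(optimality)},$$
$$|E_{\hat Q_n}\ell(Y,A)-r(\hat H_n)|\le\epsilon_n\to0\qquad\textbf{(reliability)}.$$
*If there is a regular minimizer, with scaling factor $\tilde\beta$, then also $\hat\beta_n\to\tilde\beta$ with probability 1.*

In particular, every rate of convergence for empirical error minimization applies to $\hat H_n$.

**Examples 1–3, continued.** Assume C2 and C3.

For the squared error, Theorem 1(3) shows that a Gaussian code is a minimizer exactly when $q$ is the convolution of some distribution with $N(0,\tilde r)$. This never happens if $P^*$ has compact support, as is assumed in [6]. In that setting, the best Gaussian code is longer than ours by a positive amount *per outcome*.

For asymmetric classification, a matching completion concentrated on one decision has expected error at least $D_1>\tilde r$. A reliable matching completion therefore uses both decisions, so both Kraft inequalities are tight. Hence the one-parameter family (3), which consists of ordinary conditional distributions, always contains the minimizer.

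For the logarithmic error, $D_1$ is the entropy of $q$. Let $A=q$ with probability $\tilde r/D_1$. Otherwise, let $A$ be the point mass at an outcome drawn from $q$. This is a reliable matching completion of the Shannon-Fano code, and it shows that this code is a regular minimizer. So for probabilistic models our construction returns the usual code.

**When simplicity is necessary.** Could some other construction give conditional reliability for all error functions? Let $\Omega_y$ and $\Delta$ be finite. A *code family* is any set $\mathcal C$ of functions $p(y|a)\ge0$ with $\sum_yp(y|a)\le1$ for all $a$.

Let $U$ be a set of distributions on $\Delta\times\Omega_y$. Consider any finite $\Omega_x$, any $P^*$, and any nonempty $\mathcal M$ such that the distribution of $(H(X),Y)$ lies in $U$ for all $H\in\mathcal M$. We say that $\mathcal C$ *succeeds on* $U$ if, in each such problem, $E[-\ln p(Y|H(X))]$ has a finite minimum over $\mathcal M\times\mathcal C$, attained by at least one pair that is optimal and conditionally reliable.

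**Theorem 4 (Characterization).** *Let $\Omega_y$ and $\Delta$ be finite. Let $\ell$ be finite and not of the form $\ell_1(y)+\ell_2(a)$. The following are equivalent.*

1. *Some code family succeeds on some nonempty open set of distributions.*
2. *$\ell$ is simple relative to some strictly positive carrier.*

The excluded error functions are trivial, since for them the ranking of decisions does not depend on the outcome. No form or smoothness is assumed of $\mathcal C$. The proof also shows that optimality alone forces the selected codes to have lengths $\beta\ell(y,a)$ plus a function of $y$.

In Example 2, simplicity means that $\lambda(0)+\lambda(1)e^{-\beta c_1}=\lambda(1)+\lambda(0)e^{-\beta c_0}$ for all $\beta$, which forces $c_0=c_1$. So with asymmetric costs, no code family is both optimal and conditionally reliable, even locally.

## 8 HOW GENERAL IS THIS?

### 8.1 OUTSIDE CONDITION C3

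If $\tilde r>D_1$, then with probability tending to 1 some fixed constant decision $a$ has smaller total error than $\tilde H$. Every monotone code then satisfies $p'(Y^n|\tilde H(X^n))\le p'(Y^n|a,\dots,a)$, and the right-hand side has expectation at most 1. So no monotone code saves more than a bounded amount, in probability, over coding with $q$ and ignoring the model.

One can still obtain optimality and reliability without C3 by freezing the carrier, giving up the guarantee of Theorem 2. We record this to show how the result of [6] fits in. It is close in spirit to [7], and we claim no novelty for it.

**Proposition 5.** *Assume C1. Let $\lambda$ be a $\sigma$-finite carrier such that, for each $\beta>0$, $Z_a(\beta)$ is positive, finite and continuous in $a$. Put $Z=\max_aZ_a$. If $(H,\beta)$ minimizes $\beta r(H)+\ln Z(\beta)$ over $\mathcal M\times(0,\infty)$, with a finite minimum, then $H$ is optimal and $(H,\beta,\lambda/Z(\beta))$ has a reliable completion supported on at most two decisions.*

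For simple $\ell$ all decisions have the same mean error, and we recover the optimality and reliability statements of [6, Theorem 1] for finite $\tilde\beta$. To get the joint form used there, take $\Omega$ as the outcome space and $\mathcal M$ as the decision space.

### 8.2 WHAT IS NOT COVERED

Theorems 1–3 leave out the boundary cases $\tilde r=D_0$ and $\tilde r=D_1$, and Theorem 4 is proved only for finite spaces.

Theorem 3 needs uniform convergence. For arbitrary countable model classes, two-part MDL with a learned scaling factor can be inconsistent even for the 0/1-error [8]; its worst-case limiting error is determined in [18]. We do not claim that learning the carrier repairs this.

## APPENDIX: PROOFS OF THEOREMS 1–4

We need two lemmas. The first is a standard fact about maxima of convex functions. The second is a form of the rate-distortion duality of [3]. We prove both under our conditions.

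**Lemma 6.** *Let $N$ be a compact metric space, and let $g:(0,\infty)\times N\to[-\infty,\infty)$ be upper semicontinuous in its second argument. Suppose that each $g(\cdot,\nu)$ is either identically $-\infty$, or finite, convex and differentiable. Suppose that $G(s)=\max_\nu g(s,\nu)$ is finite and that $\beta$ minimizes $ts+G(s)$. Then there are maximizers $\nu_+,\nu_-$ of $g(\beta,\cdot)$ with*
$$-\partial_sg(\beta,\nu_+)\le t\le-\partial_sg(\beta,\nu_-).$$

**Proof.** Put $h_\nu(s)=ts+g(s,\nu)$ and $h^*=t\beta+G(\beta)$. Take $\beta_k\downarrow\beta$ and maximizers $\nu_k$ of $g(\beta_k,\cdot)$. Passing to a subsequence, let $\nu_k\to\nu_+$.

We have $h_{\nu_k}(\beta)\le h^*\le h_{\nu_k}(\beta_k)$. By convexity, $h_{\nu_k}(s)\ge h^*$ for all $s\ge\beta_k$. By upper semicontinuity, $h_{\nu_+}(s)\ge h^*$ for all $s>\beta$. Hence $h_{\nu_+}$ is finite and differentiable. Since $h_{\nu_+}(\beta)\le h^*$, it follows that $h_{\nu_+}(\beta)=h^*$ and $h_{\nu_+}'(\beta)\ge0$. Taking $\beta_k\uparrow\beta$ gives $\nu_-$ in the same way. □

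Now let $N$ be the set of distributions on $\Delta$, which is compact and metrizable in the weak topology. Define
$$f_{s,\nu}(y)=\int e^{-s\ell(y,a)}\nu(da),\qquad g(s,\nu)=E\ln f_{s,\nu}(Y),$$
$$G(s)=\max_\nu g(s,\nu),\qquad\psi(s)=s\tilde r+G(s).$$
We read $\ell e^{-s\ell}$ as 0 when $\ell=\infty$.

**Lemma 7.** *Assume C1 and C2.*

1. *$g$ satisfies the assumptions of Lemma 6, and $G$ is finite and convex. Where $g$ is finite,*
$$-\partial_sg(s,\nu)=E\left[\frac{\int\ell(Y,a)e^{-s\ell(Y,a)}\nu(da)}{f_{s,\nu}(Y)}\right].\tag{4}$$
2. *The function $w_s=1/f_{s,\nu}$ is the same, $q$-almost everywhere, for all maximizers $\nu$ of $g(s,\cdot)$. The pair $(s,w_sq)$ is admissible. Every admissible $(s,W)$ satisfies $-E\ln w(Y)\ge G(s)$, with equality if and only if $w=w_s$ almost everywhere.*
3. *Under C3, $\psi$ attains a negative minimum on $(0,\infty)$.*

**Proof.** Fix $a_0$ with $E\,\ell(Y,a_0)<\infty$.

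*Item 1.* By C1, $f_{s,\nu}(y)\in[0,1]$ is continuous in $\nu$. Fatou's lemma gives upper semicontinuity of $g$. For $s<s'$, Jensen's inequality gives
$$f_{s,\nu}^{s'/s}\le f_{s',\nu}\le f_{s,\nu},$$
so $g(\cdot,\nu)$ is finite everywhere or nowhere. Where finite, $\ln f_{s,\nu}(y)$ is smooth and convex in $s>0$. Its difference quotients are monotone, so we may differentiate under the expectation, which gives (4). Finally, $G$ is a supremum of convex functions, and
$$-sE\,\ell(Y,a_0)\le G(s)\le0.\tag{5}$$

*Item 2.* Let $\nu$ be a maximizer and $f=f_{s,\nu}$. Then $\ln f$ is $q$-integrable. Fix $a$ and put $\rho=e^{-s\ell(Y,a)}/f(Y)$. Comparing $\nu$ with $(1-\eta)\nu+\eta\delta_a$ gives
$$E\big[\eta^{-1}\ln(1+\eta(\rho-1))\big]\le0.$$
For $\eta\le1/2$ the integrand is at least $-2\ln2$, and it increases to $\rho-1$ as $\eta\downarrow0$. Hence $E\rho\le1$, which proves admissibility.

For any admissible $(s,W)$, integrating the Kraft inequality against $\nu$ gives $E[wf]\le1$. Therefore
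$$E\ln w+G(s)=E\ln(wf)\le E[wf]-1\le0,$$
with equality throughout if and only if $wf=1$ almost everywhere. Applying this to the carrier obtained from a second maximizer shows that $w_s$ is unique. The argument also shows that (2) is well defined in $(-\infty,\infty]$.

*Item 3.* Choose $t\in(\tilde r,D_1)$. The sets
$$\{a:\ E[1-e^{-s\ell(Y,a)}]/s>t\}$$
are open, grow as $s\downarrow0$, and cover $\Delta$ by monotone convergence. By compactness, one of them equals $\Delta$. For that $s$, the inequality $\ln f\le f-1$ gives $G(s)\le-st$, so $\psi(s)<0$.

By (5), $\liminf_{s\downarrow0}\psi(s)\ge0$. Extend $a_0$ to a dense sequence $a_0,a_1,\dots$ in $\Delta$. By dominated convergence and $D_0<\tilde r$, there is a $k$ with $t':=E\min_{j\le k}\ell(Y,a_j)<\tilde r$. The uniform distribution on $a_0,\dots,a_k$ shows that $G(s)\ge-st'-\ln(k+1)$. So $\psi(s)\to\infty$ as $s\to\infty$. Since $\psi$ is continuous, its minimum is attained. □

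### PROOF OF THEOREM 1

By Lemma 7,
$$L(H,\beta,W)\ge\beta r(H)+G(\beta)\ge\psi(\beta)\ge\min\psi.$$
Equality holds throughout exactly when
$$w=w_\beta\ \text{a.e.},\qquad r(H)=\tilde r,\qquad\beta\text{ minimizes }\psi.\tag{6}$$
These conditions can be met with any optimal $H$. This proves the existence of a minimizer, and item 2.

*Matching completions.* Suppose that $\nu$ is a matching completion of $(H,\beta,W)$, that is, $f_{\beta,\nu}W=q$. Then $f_{\beta,\nu}w=1$ almost everywhere, so $g(\beta,\nu)=-E\ln w\ge G(\beta)$. Hence $\nu$ maximizes $g(\beta,\cdot)$ and $w=w_\beta$.

Conversely, suppose that $\nu$ maximizes $g(\beta,\cdot)$ and $w=w_\beta$. Then the measure
$$w_\beta(y)e^{-\beta\ell(y,a)}\,\nu(da)\,q(dy)\tag{7}$$
has mass 1 and $Y$-marginal $q$. By admissibility, the singular part of $W$ can add no further mass. So $Q$ equals (7), and $\nu$ is a matching completion.

For every matching completion, (4) and (7) give
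$$E_Q\,\ell(Y,A)=-\partial_sg(\beta,\nu).\tag{8}$$

*Item 3.* Let $(H,\beta,W)$ be a minimizer. By Lemma 6 and (8), it has two matching completions, one with expected error at most $\tilde r$ and one with expected error at least $\tilde r$. Since $Q$ is linear in $\nu$, a suitable mixture of the two is matching and reliable.

Conversely, let $H$ be optimal and let $\nu$ be a reliable matching completion. By (8), the convex function $s\tilde r+g(s,\nu)$ has derivative zero at $\beta$. Hence, for all $s$,
$$\psi(s)\ge s\tilde r+g(s,\nu)\ge\beta\tilde r+g(\beta,\nu)=\psi(\beta).\tag{9}$$
So (6) holds.

*The value in item 1.* Take a minimizer with a reliable matching completion. The marginals of (7) are $\nu$ and $q$, so its mutual information is $E\ln w_\beta-\beta\tilde r=-\psi(\beta)$.

Let $Q'$ be any joint distribution with marginals $\nu'$ and $q$ and expected error at most $\tilde r$. By the Gibbs variational inequality and admissibility,
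$$I_{Q'}(A;Y)\ge E_{Q'}\ln\big(w_\beta e^{-\beta\ell}\big)-\ln\iint w_\beta e^{-\beta\ell}\,dq\,d\nu'\ge-\psi(\beta).$$
Thus $R(\tilde r)=-\psi(\beta)$.

*Item 4.* The convex function $G$ is differentiable outside a countable set. Suppose that it is differentiable at a minimizer $\beta$ of $\psi$, so that $G'(\beta)=-\tilde r$. For a matching completion $\nu$ we have $g(\cdot,\nu)\le G$, with equality at $\beta$. The two derivatives therefore agree at $\beta$, and (8) gives reliability.

*Item 5.* Let $\nu$ be a reliable matching completion of a minimizer. For $\nu$-almost all $a$ we have $E[w_\beta(Y)e^{-\beta\ell(Y,a)}]=1$. Under the stated assumption, $\ell(Y,a)$ is then almost surely finite for these $a$. So (7) has the same null sets as $\nu\times q$. If $\ell(Y,A)$ were a function of $Y$ under $Q$, Fubini's theorem would give an $a$ with $E\,\ell(Y,a)=E_Q\,\ell=\tilde r<D_1$. This is impossible, so the minimizer is regular.

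Now let $\nu$ be a completion that makes a minimizer regular. The second derivative of $\ln f_{s,\nu}(y)$ is the variance of $\ell(y,\cdot)$ under the distribution proportional to $e^{-s\ell(y,a)}\nu(da)$. For $y$ in a set of positive $q$-measure, this variance is positive for all $s$. So $g(\cdot,\nu)$ is strictly convex, and (9) is strict for $s\ne\beta$. By (6), $\beta$ and $w$ are unique. □

### PROOF OF THEOREM 2

We draw artificial decisions for which our code is the true conditional distribution, and use monotonicity to transfer the competitor's savings to them. Lower bounds on the probability of a window of distortions are familiar from lossy compression [11, 17]. Here we cancel such a bound against an upper bound for the actual errors, which removes the usual term $\frac12\ln n$.

Let $\nu$ and $Q$ be as in the definition of regularity, and let $w=w_\beta$. Given the data, draw $A_1,\dots,A_n$ independently from
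$$Q(da|Y_i)=w(Y_i)e^{-\beta\ell(Y_i,a)}\nu(da).$$
The pairs $(A_i,Y_i)$ are i.i.d. according to $Q$, and $A^n$ is independent of $X^n$ given $Y^n$. In this proof, $E$ and $\Pr$ include this randomization. Put
$$S_i=\ell(Y_i,A_i),\qquad T_i=\ell(Y_i,\tilde H(X_i)),\qquad S=\sum_iS_i,\qquad T=\sum_iT_i.$$
By reliability, $ES_1=ET_1$. By regularity, $V_S:=E\operatorname{var}(S_1|Y_1)>0$. The assumption of item 1 says that $V_T:=E\operatorname{var}(T_1|Y_1)>0$.

**Step 1: moments.** Let $\xi=\ln w(Y_1)-\beta\ell(Y_1,a_0)$ and $\zeta=\beta S_1-\ln w(Y_1)$. Admissibility gives $Ee^\xi\le1$, and (7) gives $Ee^\zeta\le1$. Since
$$0\le\beta S_1\le\xi^++\zeta^++\beta\ell(Y_1,a_0),$$
we have $ES_1^3<\infty$. Therefore the conditional third absolute central moments $\kappa_S(Y_i)$ and $\kappa_T(Y_i)$ of $S_i$ and $T_i$ given $Y_i$ are integrable.

By the law of large numbers and Chebyshev's inequality, there is an $M$ such that, for all large $n$, the following event $\mathcal E_n$ has probability at least $1-\epsilon/2$:
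$$\tfrac12nV_S\le\operatorname{var}(S|Y^n)\le2nV_S,\qquad\operatorname{var}(T|Y^n)\ge\tfrac12nV_T,$$
$$\sum_i\big(\kappa_S(Y_i)+\kappa_T(Y_i)\big)\le Mn,\qquad|T-E[S|Y^n]|\le M\sqrt n.$$
For the last inequality, note that $T-E[S|Y^n]$ is a sum of i.i.d. variables with finite variance and mean $ET_1-ES_1=0$.

**Step 2: windows.** We use the Berry-Esseen theorem [4, Section XVI.5]. For a sum of independent variables with total variance $\sigma^2$ and third absolute central moments adding up to $\kappa$, it bounds the difference between the distribution function and that of the corresponding normal by $6\kappa/\sigma^3$. Given $Y^n$, both $S$ and $T$ are such sums.

On $\mathcal E_n$, the bound for $S$ is at most $B/\sqrt n$, where $B=6M(V_S/2)^{-3/2}$. Within distance $(M+1)\sqrt n$ of its mean, the corresponding normal density is at least $b/\sqrt n$, where
$$b=(4\pi V_S)^{-1/2}e^{-(M+1)^2/V_S}.$$
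Let $c=(2B+1)/b$ and $I_j=(jc,(j+1)c]$ for integer $j$. Let $J$ be the index with $T\in I_J$, and put
$$\pi_S(j)=\Pr(S\in I_j|Y^n),\qquad\pi_T(j)=\Pr(T\in I_j|Y^n).$$
Suppose that $\sqrt n\ge2c$. On $\mathcal E_n$, the window $I_{J-1}$ lies within $(M+1)\sqrt n$ of $E[S|Y^n]$, so
$$\pi_S(J-1)\ge\frac{bc-2B}{\sqrt n}=\frac1{\sqrt n}.\tag{10}$$
If $V_T>0$, the same theorem applied to $T$ gives, on $\mathcal E_n$,
$$\pi_T(J)\le\frac C{\sqrt n},\qquad C=\frac c{\sqrt{\pi V_T}}+12M(V_T/2)^{-3/2}.\tag{11}$$

**Step 3: transfer.** For $a^n$ with $\ell(Y^n,a^n)<\infty$, let
$$\rho(a^n)=\frac{p'(Y^n|a^n)}{e^{-\beta\ell(Y^n,a^n)}\prod_iw(Y_i)}.$$
Then $\rho(\tilde H(X^n))=e^{\Gamma_n}$. By (7) and the Kraft inequality for $p'$,
$$E\rho(A^n)\le\iint p'(y^n|a^n)\,q^n(dy^n)\,\nu^n(da^n)\le1.$$
Since $\pi_T(J)>0$ almost surely, we can define
$$\Xi=\rho(A^n)\,\frac{\mathbf 1\{S\in I_{J-1}\}}{\pi_T(J)}.$$
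We bound $E\Xi$ from both sides.

First condition on $(Y^n,A^n)$. There is exactly one $j$ with $S\in I_{j-1}$, and by conditional independence $J=j$ has probability $\pi_T(j)$. Hence $E\Xi\le E\rho(A^n)\le1$.

Next, if $S\in I_{J-1}$, then $T-2c<S<T$. By monotonicity, $p'(Y^n|A^n)\ge p'(Y^n|\tilde H(X^n))$, and so $\rho(A^n)\ge e^{-2\beta c}e^{\Gamma_n}$. Given $(X^n,Y^n)$, this event has probability $\pi_S(J-1)$. Together the two bounds give
$$E\left[e^{\Gamma_n}\frac{\pi_S(J-1)}{\pi_T(J)}\right]\le e^{2\beta c}.$$

If $V_T>0$, then (10) and (11) yield $E[e^{\Gamma_n}\mathbf 1_{\mathcal E_n}]\le Ce^{2\beta c}$. By Markov's inequality,
$$P^*(\Gamma_n>k)\le\epsilon/2+Ce^{2\beta c-k}.$$
None of the constants depends on $p'$, so item 1 follows. For item 2, use $\pi_T(J)\le1$ in place of (11), which replaces $C$ by $\sqrt n$. □

### PROOF OF THEOREM 3

We use Wald's compactness argument [15].

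**Lemma 8.** *Let $N$ be a compact metric space. Let $\phi(y,\nu)\in[-\infty,0]$ be measurable in $y$ and continuous in $\nu$, with $\phi^*=\max_\nu E\phi(Y,\nu)$ finite. Then $\max_\nu n^{-1}\sum_i\phi(Y_i,\nu)\to\phi^*$ with probability 1.*

**Proof.** The strong law at a maximizer gives the lower bound. Let $t>\phi^*$. By monotone convergence, each $\nu$ has a neighborhood over which the supremum of $\phi(Y,\cdot)$ has expectation less than $t$. Finitely many of these neighborhoods cover $N$. The strong law for their suprema shows that the upper limit is at most $t$. □

Let $q_n$ be the empirical distribution of $Y^n$. With probability 1, the empirical version of $D_0$ converges to $D_0$ by the strong law, the empirical version of $D_1$ converges to $D_1$ by Lemma 8 with $\phi=-\ell$, and $\min_Hr_n(H)\to\tilde r$ by C4. So for all large $n$, the empirical distribution of the data satisfies C1–C3.

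The density of $W$ with respect to $q_n$ at an observed point $y$ is $W(\{y\})/q_n(\{y\})$. Hence minus the log-likelihood, divided by $n$, equals the empirical version of (2) plus the entropy of $q_n$. Theorem 1, applied to the empirical distribution, now gives existence, the description of $\hat H_n$, and the completion. The two displayed bounds follow from the definition of $\epsilon_n$.

By (6), $\hat\beta_n$ minimizes the empirical version $\psi_n$ of $\psi$. By Lemma 8 with $\phi=\ln f_{s,\nu}$, with probability 1 we have $\psi_n(s)\to\psi(s)$ at $\tilde\beta$ and at every positive rational $s$. If there is a regular minimizer, $\tilde\beta$ is the unique minimizer of $\psi$. So for rationals $0<s_1<\tilde\beta<s_2$, both $\psi_n(s_1)$ and $\psi_n(s_2)$ eventually exceed $\psi_n(\tilde\beta)$. By convexity, $\hat\beta_n\in(s_1,s_2)$. □

### PROOF OF THEOREM 4

For a distribution $\mu$ on $\Delta\times\Omega_y$, write $r(\mu)=E_\mu\ell(Y,A)$.

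**2 implies 1.** This is the argument of [6]. Let $Z$ be the common value of the $Z_a$, and let $\mathcal C$ consist of the codes $\lambda(y)e^{-\beta\ell(y,a)}/Z(\beta)$ with $\beta>0$. Every decision has the same mean error $m(\beta)=-Z'(\beta)/Z(\beta)$. Since $\ell$ is not constant, $m$ decreases strictly and continuously from $m(0)$ to $\min\ell$.

The set $U=\{\mu:\min\ell<r(\mu)<m(0)\}$ is nonempty and open. For problems in $U$, the expected code length is $\beta r(H)+\ln Z(\beta)-E\ln\lambda(Y)$. It is minimized by an optimal $H$ together with the $\beta$ that solves $m(\beta)=r(H)$. This pair is conditionally reliable.

**1 implies 2.** Shrinking $U$, we may assume that it is open and convex and consists of strictly positive distributions. Let $\Omega_y=\{1,\dots,K\}$, and define
$$F(\mu)=\inf_{p\in\mathcal C}E_\mu[-\ln p(Y|A)],$$
$$z(\mu)=\big(\mu(Y=1),\dots,\mu(Y=K-1),r(\mu)\big)\in\mathbf R^K.$$
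Take $X=A$ and let $\mathcal M$ contain only the identity. This shows that, for each $\mu\in U$, the infimum is finite and attained by a conditionally reliable code. The function $F$ is concave, and hence continuous on $U$.

**Step 1: $F$ depends only on $z$.** Let $\mu,\mu'\in U$ have the same $Y$-marginal, with $r(\mu)<r(\mu')$. Construct $(A,A',Y)$ with $(A,Y)\sim\mu$ and $(A',Y)\sim\mu'$. Let $X=(A,A')$ and let $\mathcal M$ consist of the two coordinate maps. Only the first is optimal, so $F(\mu)\le F(\mu')$.

For some $y$, the error $\ell(y,a)$ depends on $a$. So we can increase $r$ by an arbitrarily small change of $\mu'$ that preserves the $Y$-marginal. By continuity, $z(\mu)=z(\mu')$ implies $F(\mu)\le F(\mu')$, and by symmetry $F(\mu)=F(\mu')$. The same perturbation shows that the affine map $z$ has rank $K$. Thus $F=\Phi\circ z$ for a concave function $\Phi$ on the open convex set $O=z(U)$.

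**Step 2: the selected codes are affine in the error.** By a *fiber* we mean a set $\{\mu\in U:z(\mu)=z\}$ with $z\in O$. If $E_\mu h(A,Y)$ is constant on a fiber, then $h$ integrates to zero against every signed measure with zero $Y$-marginal and zero $\ell$-integral. By linear algebra,
$$h(a,y)=c+u(y)+\beta\ell(y,a),\qquad u(K)=0,\tag{12}$$
for some $c$ and some $\theta=(u(1),\dots,u(K-1),\beta)\in\mathbf R^K$.

Let $p$ attain $F(\mu)$. It is strictly positive, because $\mu$ is and $F(\mu)$ is finite. The affine function $\mu'\mapsto E_{\mu'}[-\ln p]$ is at least $F$, with equality at $\mu$. So it attains its minimum over the fiber of $\mu$ at a relative interior point, and is constant there. Therefore $-\ln p$ has the form (12), and $\theta$ is a supergradient of $\Phi$ at $z(\mu)$. If $\Phi$ is differentiable at that point, then $\theta=\nabla\Phi(z(\mu))$.

**Step 3: the mean errors agree.** For $\theta=(u,\beta)\in\mathbf R^K$, define the real-analytic functions
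$$Z_a(\theta)=\sum_ye^{-u(y)-\beta\ell(y,a)},\qquad m_a(\theta)=-\partial_\beta\ln Z_a(\theta).$$
Let $\Phi$ be differentiable at $z$, and let $\theta=\nabla\Phi(z)$. By Step 2 and conditional reliability, $E_\mu m_A(\theta)=z_K$ for every $\mu$ in the fiber of $z$. So the function $h(a,y)=m_a(\theta)$ also has the form (12).

Its coefficient of $\ell$ must be zero, since otherwise $\ell$ would be a function of $y$ plus a function of $a$. Hence $m_a(\theta)$ does not depend on $a$, and
$$m_a(\nabla\Phi(z))=z_K\quad\text{for all }a\in\Delta.\tag{13}$$

**Step 4: all higher cumulants agree.** We use the symmetry of the Hessian of $\Phi$. Arguments of this kind occur in the theory of elicitation [5], and as compatibility conditions for first-order partial differential equations.

No smoothness needs to be assumed, because of Alexandrov's theorem in the following form [14, Theorem 13.51]. There is a set $O'\subseteq O$ of full Lebesgue measure on which $\Phi$ is differentiable, such that for each $z\in O'$ there is a symmetric matrix $\Sigma$ with
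$$\nabla\Phi(z')=\nabla\Phi(z)+\Sigma(z'-z)+o(|z'-z|)\qquad(z'\to z,\ z'\in O').$$
Since $O'$ is dense in $O$, we may differentiate (13) at each $z\in O'$. This gives $\Sigma\nabla m_a=e_K$, where $e_K$ is the last unit vector and the gradient is evaluated at $\nabla\Phi(z)$.

Suppose that a smooth function $\varphi$ vanishes on $\nabla\Phi(O')$. Differentiating in the same way gives $\Sigma\nabla\varphi=0$. Therefore, at each point of $\nabla\Phi(O')$,
$$\partial_\beta\varphi=\nabla\varphi\cdot e_K=\nabla\varphi\cdot\Sigma\nabla m_a=(\Sigma\nabla\varphi)\cdot\nabla m_a=0.$$
So $\partial_\beta\varphi$ also vanishes on $\nabla\Phi(O')$.

By (13) we may start with $\varphi=m_a-m_b$, for any $a,b\in\Delta$. By induction, all $\beta$-derivatives of $m_a-m_b$ vanish on $\nabla\Phi(O')$. Fix one point $(u,\beta_0)$ of this set. By analyticity, $m_a(u,\beta)=m_b(u,\beta)$ for all real $\beta$. Since $Z_a(u,0)=Z_b(u,0)$, integrating gives $Z_a(u,\beta)=Z_b(u,\beta)$ for all $\beta$. Thus $\ell$ is simple relative to the carrier $\lambda(y)=e^{-u(y)}$. □

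### PROOF OF PROPOSITION 5

The model $H$ is optimal because $\beta>0$. Apply Lemma 6 with $N=\Delta$, $g(s,a)=\ln Z_a(s)$ and $t=r(H)$. We obtain two decisions with $Z_a(\beta)=Z(\beta)$, so that their codes have mass 1. The mean error of one is at most $r(H)$, and that of the other is at least $r(H)$. A suitable mixture of the two is a reliable completion. □
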